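\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof}:}{\hfill$\Box$\medskip}
\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\pr[1]{\mathsf{#1}}
\newcommand\up{{\uparrow}}
\newcommand\dn{{\downarrow}}
\newcommand\For[1]{\textbf{for }#1\textbf{ do }}

\begin{document}
\title{How Many Strategies Does a Pavlovian Population\\ Need To Count?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a population protocol, anonymous finite-state agents meet in pairs and must
stabilize on the value of a predicate of their inputs. The protocol is Pavlovian
when its states are the strategies of a two-player game, played by the rule
win-stay, lose-shift. Bournez et al.\ computed $[x\ge k]$ and
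$[x\equiv b \bmod k]$ with games having $\Theta(k)$ strategies.

We determine how far this number can be reduced in their model, that is, without
a leader and under global fairness.

For games with unique best responses, $(1+o(1))\sqrt{\log_4 k}$ strategies
suffice for $[x\ge k]$, and this many are needed for almost all $k$. For
unrestricted, possibly nondeterministic, protocols the corresponding number is
$(2+o(1))(\log_2k)^{1/4}$. Even for these, the best previous upper bound valid
for all $k$ was $O(\log k)$. We deduce that replacing a nondeterministic
$N$-state protocol by a game takes $\Theta(N^2)$ strategies in the worst case.
For $[x\equiv b\bmod k]$ the optimum is $\Theta(\log k)$ in both models, for
every $k$.
\end{abstract}

\section{Introduction}

Population protocols \cite{AADFP} describe what a crowd of identical
finite-state agents can compute through pairwise meetings. The answer is the
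class of semilinear predicates \cite{AADFP,AAER}.

Bournez, Chalopin, Cohen, Koegler and Rabie \cite{BCCKR} asked what remains when
every meeting is a play of a two-player game, after which a satisfied agent keeps
its strategy and a dissatisfied one adopts a best response. They called such
protocols \emph{Pavlovian}. They gave a game with $4k$ strategies for the
threshold $[x\ge k]$, and one with at most $k+2$ strategies for counting modulo
$k$. Playing several games in parallel then yields all semilinear predicates, so
the restriction to games costs nothing in expressive power.

We study what it costs in size. A game with $N$ strategies and unique best
responses has $2N^2$ payoffs. Once the best responses are known, all that matters
about a payoff is whether it satisfies the player. Hence there are only
$4^{(1+o(1))N^2}$ such protocols. We prove that asymptotically all this
information can be put to use: $N$ strategies are enough for \emph{every}
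threshold up to $4^{(1-o(1))N^2}$. The population stores $k$ in the payoff
matrices, and reads it back by staging plays between two of its members.

The same method gives the optimal size, with its leading constant, of unrestricted
nondeterministic protocols for almost all thresholds. Games turn out to be
quadratically larger, and no predicate has a gap of larger order. Modulo
predicates behave differently: logarithmically many states are needed and
sufficient in both models.

Sections \ref{sec:pp} and \ref{sec:games} fix the models, and Section
\ref{sec:main} states the results. Section \ref{sec:compile} shows how to turn a
protocol into a game while leaving a given part of it untouched. Sections
\ref{sec:thr} and \ref{sec:mod} treat threshold and modulo predicates.

\medskip
\noindent\textbf{Related Works.}
Blondin, Esparza and Jaax \cite{BEJ} proved that $O(\log k)$ states suffice for
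$[x\ge k]$, and, by counting protocols, that $(\log k)^{1/4}$ states are needed
for infinitely many $k$. Kozachinskiy \cite{Koz} improved the constant in the
upper bound. Czerner, Esparza and Leroux \cite{CEL} proved a lower bound
$\Omega(\log\log k)$ for all $k$, which Czerner \cite{Cz} matched for a special
infinite family of thresholds. To our knowledge no $o(\log k)$ bound valid for all
$k$ was known. Global fairness is essential for such a bound: Bankhamer et al.\
\cite{Bank} recently showed that $\Omega(\log k)$ states are needed under weak
fairness.

Our construction borrows three ideas. Its counters come from Lipton's repeated
squaring \cite{Lipton}. The way they are set up without a leader, by accepting
provisionally and checking forever that no counter is too large, is due to Czerner
\cite{Cz}. Negative facts are certified by counting the positive ones, as in
\cite{Imm,Sze}. The aim of matching a counting bound by a table lookup goes back
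to Shannon and Lupanov for circuits, and to Chaitin \cite{Cha} for Turing
machines. What is new is a table that uses almost every payoff of a game, and that
can be read correctly although the scheduler may trigger its rules at any time.

For modulo predicates, unrestricted protocols of logarithmic size based on binary
weights are known, see \cite{CGHE,Parity}. Czerner \cite{Cz} asked whether doubly
exponential moduli are possible. Our lower bound rules this out for leaderless
protocols. Its proof adapts the pumping technique of \cite{CEL}, also used in
\cite{Bank}.

\section{Population Protocols}\label{sec:pp}

A protocol has a finite set $Q$ of states, a finite input alphabet $\Sigma$, maps
$\iota:\Sigma\to Q$ and $\omega:Q\to\{0,1\}$, and a relation
$\delta\subseteq Q^4$ whose elements are written $pq\to p'q'$. As in
\cite{BCCKR,BEJ}, several rules may have the same left-hand side. A pair with no
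rule stays unchanged. A \emph{configuration} is a multiset of $n\ge2$ states, and
a \emph{step} applies a rule to two of its agents. An input $x\in\N^\Sigma$ puts
$x_\sigma$ agents in state $\iota(\sigma)$ for each $\sigma$. There are no other
agents.

An infinite execution is \emph{fair} if the set of configurations that it visits
infinitely often is closed under steps. The protocol \emph{computes} a predicate
$\psi$ if, in each fair execution on each input $x$, from some point on all agents
have output $\psi(x)$ under $\omega$.

A configuration is \emph{$\beta$-stable} if all agents output $\beta$ in every
configuration reachable from it. A fair execution ends in a bottom strongly
connected component of a finite graph, and visits all of it. This gives the usual
criterion, which we use throughout: \emph{a protocol computes $\psi$ if and only
if every configuration reachable on an input $x$ can reach a $\psi(x)$-stable
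one.}

\section{From Games To Population Protocols}\label{sec:games}

\begin{definition}[\cite{BCCKR}]
Consider real matrices $A,B$ indexed by $Q\times Q$, and a number $\Delta$. When
an initiator $p$ meets a responder $q$, the initiator keeps its state if
$A_{p,q}\ge\Delta$. Otherwise it moves to any \emph{best response}, that is, any
$p'$ maximizing $A_{p',q}$. The responder does likewise with $B_{q,p}$ and
$B_{q',p}$. A protocol with these rules is \emph{Pavlovian}. It is
\emph{deterministic} if best responses are unique.

In a \emph{Pavlovian multi-protocol}, $Q$ is the product of the strategy sets of
several games, which are all played at each meeting. The maps $\iota$ and $\omega$
are arbitrary. It is deterministic if all its games are.
\end{definition}

The size of a multi-protocol is its number $|Q|$ of states.

We use Proposition 1 of \cite{BCCKR} in the following form. The deterministic
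Pavlovian protocols are exactly those given by maps $f,g:Q\to Q$ and
$\tau:Q^2\to\{0,1,2,3\}$ through
\begin{equation}\label{eq:nf}
p\,q\ \to\
\begin{cases}
p\ \ q&\text{if }\tau(p,q)=0,\\
p\ \ f(p)&\text{if }\tau(p,q)=1,\\
g(q)\ \ q&\text{if }\tau(p,q)=2,\\
g(q)\ \ f(p)&\text{if }\tau(p,q)=3.
\end{cases}
\end{equation}
Indeed, given a game, let $f,g$ be the best responses and let $\tau$ record who is
dissatisfied. Conversely, take $\Delta=0$ and $B_{f(p),p}=1$. For $q\ne f(p)$,
take $B_{q,p}=-1$ if $\tau(p,q)\in\{1,3\}$ and $B_{q,p}=0$ otherwise. Define $A$
in the same way from $g$ and $\{2,3\}$.

\section{Main Result}\label{sec:main}

Fix integers $(a_\sigma)_{\sigma\in\Sigma}$, at least one of them positive, and
let $\psi_k=[\sum_\sigma a_\sigma x_\sigma\ge k]$ for $k\ge1$. Asymptotic notation
refers to $k\to\infty$ with these coefficients fixed. \emph{Almost all} means all
outside a set of natural density $0$.

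\begin{theorem}\label{th:main}
The predicate $\psi_k$ is computed by
\begin{itemize}
\item a deterministic Pavlovian protocol with at most $(1+o(1))\sqrt{\log_4k}$
states;
\item a population protocol with at most $(2+o(1))(\log_2k)^{1/4}$ states.
\end{itemize}
Conversely, for each $\varepsilon>0$ and almost all $k$, computing $\psi_k$
requires at least
\begin{itemize}
\item $(1-\varepsilon)\sqrt{\log_4k}$ states in a deterministic Pavlovian protocol
or multi-protocol;
\item $(1-\varepsilon)\sqrt{\log_9k}$ states in an arbitrary Pavlovian protocol or
multi-protocol;
\item $(2-\varepsilon)(\log_2k)^{1/4}$ states in a population protocol.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:price}
A predicate computed by a protocol with $N$ states is computed by a deterministic
Pavlovian protocol with at most $9N^2$ states. For every large enough $N$, some
predicate $[x\ge k]$ has a (nondeterministic) protocol with at most $N$ states,
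and no Pavlovian protocol or multi-protocol with fewer than $N^2/8$ states.
\end{theorem}

As a by-product, the first half shows that one game is enough for any semilinear
predicate, contrary to a conjecture in the conclusion of \cite{BCCKR}.

\begin{theorem}\label{th:mod}
Let $k\ge2$ and $0\le b<k$, and let $x$ count the occurrences of one input symbol.
Every population protocol computing $[x\equiv b\bmod k]$ has at least
$\frac23\log_2k$ states. Some deterministic Pavlovian protocol computes it with
$O(\log k)$ states.
\end{theorem}

The first half of Theorem \ref{th:price} is a special case of Proposition
\ref{prop:compile} below. The second half follows from Theorem \ref{th:main}. Let
$K=2^{\lfloor N^4/17\rfloor}$ with $N$ large. Since $17^{1/4}>2$, every
$k\in[K/2,K]$ has a protocol with at most $N$ states. Some $k$ in this interval
satisfies the second lower bound with $\varepsilon=1/20$, and
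$0.95/\sqrt{17\log_29}>1/8$.

\section{From Population Protocols To Games}\label{sec:compile}

To obtain a sharp constant, we need a translation into games that adds no overhead
to the part of a protocol that is already Pavlovian. Say that $q'$ is a
\emph{successor} of $q$ if $q'=q$ or some rule takes one of its two agents from
$q$ to $q'$. Let $d_q$ be the number of successors of $q$.

\begin{proposition}\label{prop:compile}
Let $P$ compute $\psi$, with state set $Q=U\sqcup V$. Suppose there are maps
$f,g:V\to Q$ such that:
\begin{enumerate}
\item the rules between two states of $V$ are given by \eqref{eq:nf}, for some
$\tau$ on $V^2$;
\item every nontrivial rule between $q\in U$ and $v\in V$ has the form
$q\,v\to q'\,g(v)$ with $q'\in U$;
\item every reachable configuration has at least two agents in $U$.
\end{enumerate}
Then a deterministic Pavlovian protocol with at most $|V|+9\sum_{q\in U}d_q$
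states computes $\psi$.
\end{proposition}

Rules between two states of $U$ are arbitrary. In particular, every protocol
satisfies the hypotheses with $V=\emptyset$.

\medskip
\begin{proof}
Two agents will scroll through their successors when they meet in one order, and
adopt the displayed successors when they meet in the other order.

For $q\in U$, let $\alpha_q<2d_q$ be the least power of $2$ that is at least
$d_q$, and let $\beta_q<6d_q$ be the least power of $3$ that is at least $2d_q$.
Choose a map $\lambda_q$ from $\Z/\alpha_q\Z$ onto the successors of $q$. Choose a
map $\rho_q$ from $\Z/\beta_q\Z$ onto the set consisting of the successors of $q$
and of a marked copy $\overline{q'}$ of each successor $q'\in U$.

The new protocol $P'$ has the states of $Q$, together with states $L(q,i)$ and
$R(q,j)$ for $q\in U$, $i\in\Z/\alpha_q\Z$ and $j\in\Z/\beta_q\Z$. This respects
the announced bound. Extend $f$ and $g$ as follows.
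\[
\begin{array}{|c|c|c|}\hline
\text{state}&f&g\\\hline
q\in U&L(q,0)&R(q,0)\\
L(q,i)&L(q,i+1)&\lambda_q(i)\\
R(q,j)\text{ with }\rho_q(j)=q'&q'&R(q,j+1)\\
R(q,j)\text{ with }\rho_q(j)=\overline{q'}&R(q',0)&R(q,j+1)\\\hline
\end{array}
\]
Keep $\tau$ on $V^2$. Elsewhere let $\tau=0$, except that $\tau=3$ on these pairs:
\begin{itemize}
\item[(a)] $(p,q)$ with $p,q\in U$;
\item[(b)] all pairs $(L(p,i),R(q,j))$;
\item[(c)] $(R(q,j),L(p,i))$, if $\rho_q(j)$ is unmarked and the multiset
$\{\lambda_p(i),\rho_q(j)\}$ equals $\{p,q\}$ or follows from it by one step of
$P$;
\item[(d)] $(R(q,j),v)$ with $v\in V$, if $\rho_q(j)=\overline{q'}$ and
$q\,v\to q'\,g(v)$ is a rule of $P$.
\end{itemize}
Let $\pi$ send $L(q,i)$ and $R(q,j)$ to $q$, and fix $Q$. The input map of $P'$ is
$\iota$ and its output map is $\omega\circ\pi$. Under $\pi$, each step of $P'$
becomes a step of $P$ or changes nothing. Also, the numbers of $L$-agents and of
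$R$-agents are always equal.

Since $\alpha_p$ and $\beta_q$ are coprime, an $L$-agent and an $R$-agent can
reach any pair of indices by repeating (b). In particular they can display their
own states and return to them by (c). Thus every reachable configuration $C$ of
$P'$ can reach $\pi(C)$.

From there, $P'$ can reproduce any sequence of steps of $P$. A step between two
states of $V$ is available directly. A step between two states of $U$ uses (a),
then (b) repeatedly, then (c). For a step $q\,v\to q'\,g(v)$, take a second agent
$p$ in $U$. Apply (a) to $(p,q)$, scroll until $\overline{q'}$ is displayed, apply
(d), and return the $L$-agent and the $R$-agent to $p$ and $q'$.

So $C$ can reach a configuration that is stable in $P$ with the correct output. By
projection, it is stable in $P'$ too.
\end{proof}

\section{Threshold Predicates}\label{sec:thr}

This section proves Theorem \ref{th:main}. We begin with its easier half.

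\begin{proposition}
The three lower bounds of Theorem \ref{th:main} hold.
\end{proposition}

\begin{proof}
We count the predicates over $\Sigma$ that can be computed with at most $N$
states. The maps $\iota$ and $\omega$ contribute a factor $2^{O(N)}$.

By \eqref{eq:nf}, deterministic games give at most $4^{N^2}2^{O(N\log N)}$ sets of
rules. With ties allowed, consider one of the $2N$ columns of $A$ and $B$. If its
maximum is at least $\Delta$, each entry is below $\Delta$, or maximal, or
neither. Otherwise only the set of maximal entries matters. This gives at most
$(3^N+2^N)^{2N}\le9^{N^2}4^N$ sets of rules on $N$ states.

In a multi-protocol we may discard games with one strategy. The sizes $N_i$ of the
other games satisfy $\sum N_i\le N$ and $\sum N_i^2\le N^2$, and can be chosen in
at most $2^N$ ways. So deterministic and arbitrary multi-protocols compute at most
$4^{(1+o(1))N^2}$ and $9^{(1+o(1))N^2}$ predicates respectively.

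In a general protocol, reachability between configurations is determined by
reachability between two-agent configurations. The latter is a preorder on at most
$N(N+1)/2$ points. Kleitman and Rothschild \cite{KR} proved that there are
$2^{(1+o(1))p^2/4}$ preorders (equivalently, topologies) on $p$ labelled points.
So at most $2^{(1+o(1))N^4/16}$ predicates are computed.

In each case let $N$ be the claimed bound evaluated at $K$. The count is then
$o(K)$. If $a_\sigma>0$, inputs consisting only of $\sigma$ show that a given
predicate equals $\psi_k$ for at most $2a_\sigma$ values of $k$. Hence only $o(K)$
integers $k\le K$ violate the bound.
\end{proof}

\begin{proposition}\label{prop:upper}
The two upper bounds of Theorem \ref{th:main} hold.
\end{proposition}

The proof takes the rest of the section, and assumes that $k$ is large. Here is
the plan. Half of the agents keep the input. The others become one
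\emph{controller} and many \emph{cells}, which form a counter machine with only
$(\log\log k)^{O(1)}$ states. All remaining states form a \emph{table} $V$, whose
internal rules spell out $k$. The controller reads the table, and then tries to
count $k$ units of input. We first describe the machine as if it were correctly
assembled, and then explain how the population assembles it.

\subsection{Counters}

Each cell belongs to a \emph{pool} and holds a \emph{value}. Each pool $X$ has a
nominal size $\nu(X)$. It is \emph{exact} if it has $\nu(X)$ cells, and
\emph{oversize} if it has more.

A \emph{program} is a finite nondeterministic control graph whose edges may carry
instructions. An instruction is a meeting between the controller and one suitable
agent, and it blocks if there is none. For example, $X\up$ changes a cell of $X$
from $0$ to $1$, and $X\dn$ changes one from $1$ to $0$. We write $S^*$ for any
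number of repetitions of $S$. A run is \emph{complete} if it reaches the end of
the program. Incomplete runs will be harmless, because the controller may always
give up. None of the programs defined before Section \ref{sec:protocol} changes
the size of a pool.

Let $M_i=2^{2^i}$, and let $h$ be least with $M_h^4>k$. Then $h=O(\log\log k)$ and
$M_h\le\sqrt k$. A pool \emph{of level $i$} has values $0,1$ and nominal size
$M_i$. We use pools $Y_i,Z_i$ of level $i$ for $0\le i\le h$, and a constant number
of further pools of level $h$. Following Lipton, define for $X$ of level $i$
\begin{align*}
\pr{Take}(X)&:=X\dn;\ X\dn&&\text{if }i=0,\\
\pr{Take}(X)&:=\For{Y_{i-1}}\For{Z_{i-1}}X\dn&&\text{if }i>0,
\end{align*}
where ``$\For{Y}S$'' abbreviates
\[
(Y\up)^*;\ \pr{Take}(Y);\ (Y\up;\,S)^*;\ \pr{Take}(Y).
\]
The code of each $\pr{Take}(X)$ is written only once. It has its own \emph{return
pool}, of nominal size $1$, whose values are $0$, $1$ and the places from which it
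is called. A call writes its place into a cell of this pool, and the return reads
a place from such a cell. Nested calls have decreasing levels, so this implements
calls faithfully when the return pools are exact.

\begin{lemma}\label{lem:loop}
Suppose that the return pools and all $Y_j,Z_j$ with $j<i$ are exact. The
following holds whatever their values.
\begin{enumerate}
\item For a pool $X$ of level $i$ and of any size, $\pr{Take}(X)$ can complete if
and only if at least $M_i$ cells of $X$ hold $1$. Every complete run changes
exactly $M_i$ of them to $0$.
\item Let $Y$ be an exact pool of level $i$, with any values, that $S$ does not
touch. Every complete run of ``$\For{Y}S$'' executes $S$ exactly $M_i$ times, and
the loop can complete provided these executions can.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim 1 is clear for $i=0$. Assume it at level $i$. In the loop, the first
$\pr{Take}(Y)$ can complete exactly when all cells of $Y$ hold $1$, which
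$(Y\up)^*$ can arrange. It leaves them all at $0$. The second can then complete
exactly when there have been $M_i$ iterations. This proves Claim 2 at level $i$.
Claim 1 at level $i+1$ follows since $M_{i+1}=M_i^2$.
\end{proof}

Suppose now that all pools are exact. View each further pool $X$ of level $h$ as a
digit in $[0,M_h]$, namely its number of $1$s. Then $X\up$ and $X\dn$ add and
subtract $1$. The program $\pr{Take}(X)$ turns $M_h$ into $0$, and
``$\For{Y_h}X\up$'' turns $0$ into $M_h$. Neither can complete on any other value.
Running the second and then the first tests for zero, and
$(X\up)^*;\pr{Take}(X)$ clears the digit.

Four digits in base $M_h+1$ form a \emph{variable}, whose range contains $[0,k]$.
It can be cleared and tested for zero. It can also be incremented or decremented,
by guessing the number of carries; a wrong guess, an overflow or an underflow
cannot complete. The usual counter programs then give copying, addition,
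subtraction and comparison, each with a constant amount of code and a constant
number of auxiliary variables. A constant $c\le k$ is loaded by repeated doubling,
with $O(\log c)$ code.

\subsection{Writing $k$ in a Game}\label{sec:table}

Let $D$ be the number of digits of $k$ in base $4$. Put
\[
m=\lceil\log_2D\rceil,\qquad
\ell=\Big\lceil\sqrt{D/(m(m-1))}\,\Big\rceil,\qquad
V=[1,m]\times[1,\ell+1].
\]
Then $|V|=(1+o(1))\sqrt{\log_4k}$. The state $(c,i)$ is \emph{position} $i$ of
\emph{block} $c$. We add $2m$ \emph{exit states} $E_c,F_c$ outside $V$, and set
\[
f(c,i)=F_c,\qquad g(c,i)=(c,i+1)\ \ (i\le\ell),\qquad g(c,\ell+1)=E_c.
\]
An \emph{entry} is an ordered pair $((c,i),(d,j))$ with $c\ne d$ and
$i,j\le\ell$. There are at least $D$ entries. List them in lexicographic order of
$(c,d,i,j)$, and let their values under $\tau$ be the digits of $k$, most
significant first, padded with leading zeros. Let $\tau=0$ on the rest of $V^2$.
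The \emph{table rules} are the rules \eqref{eq:nf} on the entries with
$\tau\neq0$. The controller has no say over them: they may fire at any moment of a
run.

Table states and exit states, together with $0$ and $1$, are the values of a pool
$T$ of nominal size $2$. Table rules preserve the size of $T$. Besides $T\up$ and
$T\dn$, there are three instructions on this pool:
\begin{itemize}
\item $\pr{open}(c)$ changes a cell from $0$ to $(c,1)$;
\item $\pr{push}(c)$ applies $g$ to a cell in block $c$;
\item $\pr{get}(e)$ changes a cell from the exit state $e$ to $0$.
\end{itemize}
Let $\pr{Place}(c,i)$ be $\pr{open}(c);\pr{push}(c)^{i-1}$. Let $\pr{Recall}$
perform any sequence of instructions $\pr{push}$, $\pr{get}$ and $T\up$. It can
bring all cells of $T$ to $1$.

For an entry $(u,v)=((c,i),(d,j))$ and $t\in\{1,2,3\}$, the program
$\pr{Probe}_t(u,v)$ starts with $\pr{Recall};T\dn;T\dn$ and continues as follows.
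\[
\begin{array}{|c|l|}\hline
t=1&\pr{Place}(u);\ \pr{Place}(v);\ \pr{get}(F_c);\ \pr{push}(c)^*;\ \pr{get}(E_c)\\
t=2&\pr{Place}(v);\ \pr{Place}(u);\ \pr{push}(d)^{2\ell+3-2j};\ \pr{get}(E_d);\ \pr{get}(E_d)\\
t=3&\pr{Place}(v);\ \pr{Place}(u);\ \pr{get}(F_c);\ \pr{push}(d)^*;\ \pr{get}(E_d)\\\hline
\end{array}
\]
The numbers $c,d,t$ are written in the code. The numbers $i,j,\ell$ are held in
variables, and the exponents are implemented by loops on variables.

\begin{lemma}\label{lem:probe}
If all pools are exact, $\pr{Probe}_t(u,v)$ can complete if and only if
$\tau(u,v)=t$.
\end{lemma}

\begin{proof}
The common prefix can always complete, and it leaves both cells of $T$ at $0$. If
$\tau(u,v)=t$, let the rule of $(u,v)$ fire just after the two placements. The run
can then complete, since a cell at position $p$ exits after $\ell+2-p$ pushes.

Conversely, consider a complete run. After the prefix at most one table rule
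fires, because no table rule leaves two cells in different blocks. The run
collects two exit states. If no rule fires, they are $\{E_c,E_d\}$. Otherwise they
are as follows.
\[
\begin{array}{|c|c|c|c|}\hline
&\tau=1&\tau=2&\tau=3\\\hline
\text{initiator in block }c&\{E_c,F_c\}&\{E_d,E_d\}&\{E_d,F_c\}\\
\text{initiator in block }d&\{E_d,F_d\}&\{E_c,E_c\}&\{E_c,F_d\}\\\hline
\end{array}
\]
These seven multisets are distinct. So a rule fired on some entry
$((c,i'),(d,j'))$ of value $t$. It remains to see that $i'=i$ and $j'=j$.

If $t=1$, the rule fires after $\pr{open}(d)$ and before $\pr{get}(F_c)$. Hence
$i'=i$. It empties block $d$, so it comes after all the pushes of $\pr{Place}(v)$.
These are the only pushes in that block, so $j'=j$.

If $t=3$, the rule fires between $\pr{open}(c)$ and $\pr{get}(F_c)$, and it empties
block $c$. The same argument gives $j'=j$ and $i'=i$.

If $t=2$, the rule again empties block $c$, so $i'=i$. It leaves cells at positions
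$j'$ and $j'+1$ of block $d$, and both must exit. The number of pushes in block $d$
after $\pr{Place}(v)$ is therefore
\[
(j'-j)+(\ell+2-j')+(\ell+1-j')=2\ell+3-j-j'.
\]
The program makes $2\ell+3-2j$ of them, so $j'=j$.
\end{proof}

An entry of value $0$ has no effect that the controller could observe. We handle
these entries by writing in the code the number $W\le D$ of nonzero entries.

The program $\pr{Read}$ clears its variables, loads $\ell$ and $W$, and goes
through the entries in order. For each one it guesses $t\in\{0,1,2,3\}$ and sets
$\kappa:=4\kappa+t$. If $t\ne0$, it also runs $\pr{Probe}_t$ on the entry and
increments a tally. At the end it checks that the tally is $W$. The loops over
$c,d$ are unrolled, and those over $i,j$ use variables.

\begin{lemma}\label{lem:read}
The program $\pr{Read}$ has size $(\log\log k)^{O(1)}$ and uses a constant number
of variables. If all pools are exact, then, whatever their values, it can
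complete, and every complete run ends with $\kappa=k$.
\end{lemma}

\begin{proof}
The size bound holds because $m$, $h$ and $\log D$ are $O(\log\log k)$. Correct
guesses give a complete run. In any complete run, all nonzero guesses are correct
by Lemma \ref{lem:probe}. There are $W$ of them, so they cover all nonzero
entries, and the zero guesses are correct too.
\end{proof}

\subsection{Writing $k$ in an Unrestricted Protocol}\label{sec:table2}

For the second upper bound only the table changes. Let $D$ now be the number of
binary digits of $k$, and let $m=2\lceil\log_2D\rceil$. Split the $m$ blocks into
two equal halves. Call $(c,d,c',d')$ \emph{admissible} if these are four distinct
blocks, $c<d$ lie in the same half, $c'$ lies in the first half, and $d'$ in the
second. The number of admissible quadruples is
\[
G=(m/2)^2(m/2-1)(m/2-2)=(1-o(1))\,m^4/16.
\]
Put $\ell=\lceil(D/G)^{1/4}\rceil$, and define $V$, $g$ and the instructions as
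before. Now $|V|=(2+o(1))(\log_2k)^{1/4}$.

An entry is a potential rule $(c,i)(d,j)\to(c',i')(d',j')$ with admissible blocks
and positions at most $\ell$. Write the bits of $k$ on these $G\ell^4\ge D$
entries. The table rules are the entries that carry a $1$. The probe of an entry
has the same prefix as before, followed by
\[
\pr{Place}(c,i);\ \pr{Place}(d,j);\ \pr{push}(c')^{\ell+2-i'};\
\pr{push}(d')^{\ell+2-j'};\ \pr{get}(E_{c'});\ \pr{get}(E_{d'}).
\]
It can complete if the entry is a rule. Conversely, at most one table rule fires
after the prefix, since it leaves the cells in different halves. In a complete run
the exit states show that one did fire, with target blocks $c',d'$. It emptied
blocks $c$ and $d$, so it fired after both placements, at positions $i,j$. The
numbers of pushes show that its target positions are $i',j'$.

Thus the probe can complete exactly when the bit is $1$. Lemma \ref{lem:read} holds
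for this table too, with base $2$ in place of base $4$.

\subsection{The Protocol}\label{sec:protocol}

What follows applies to either table. Let $a=\max|a_\sigma|$. A \emph{data agent}
has a weight $w\in[-2a,2a]$ and a credit in $[0,\max(w,0)]$. It is \emph{single}
or \emph{double}, and \emph{clean} or \emph{dirty}. Single agents have $|w|\le a$.
An agent with input $\sigma$ starts as a single, clean data agent with weight
$a_\sigma$ and credit $0$.

The instruction $\pr{load}$ sets the credit of a data agent to $\max(w,0)$, and
$\pr{tick}$ lowers a positive credit by one. Define
\[
\pr{Count}:=\pr{Read};\ \pr{load}^*;\ \pr{tick}^{\kappa}.
\]
With exact pools and fixed weights, $\pr{Count}$ can complete if and only if the
positive weights add up to at least $k$.

List the pools as $X_1,\dots,X_r$: first the return pools, then $T$, then
$Y_0,Z_0,\dots,Y_h,Z_h$, and finally the digits. We have $r=O(h)$ and
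$\sum_j\nu(X_j)=O(\sqrt k)$. Unused cells form a \emph{reserve} $X_{r+1}$, which
has no nominal size. For $j\le r$, the program $\pr{Full}(X_j)$ is
\begin{itemize}
\item for a return pool: set any number of its cells to $1$, then do $X_j\dn$;
\item for $T$: $\pr{Recall};T\dn;T\dn$;
\item for any other pool: $(X_j\up)^*;\pr{Take}(X_j)$.
\end{itemize}
Let $\pr{Over}(X_j):=\pr{Full}(X_j);X_j\dn$. Lemma \ref{lem:loop} and the order of
the list give the following property.
\begin{quote}
$(\star)$ If $X_1,\dots,X_{j-1}$ are exact then, whatever the values of the cells,
$\pr{Full}(X_j)$ can complete if and only if $X_j$ is exact or oversize, and
$\pr{Over}(X_j)$ can complete if and only if $X_j$ is oversize.
\end{quote}

The state of a controller consists of a \emph{stage} $s\in[1,r+2]$ and a place in
the code. One place is called \emph{home}, and the controller may return home at
any time, keeping its stage. From home it may do any of the following, and then
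return home.
\begin{itemize}
\item[(C1)] Run $\pr{Recall}$.
\item[(C2)] If $s\le r$: move a cell that is not in a table state from $X_j$ to
$X_{j'}$, where $s\le j,j'\le r+1$, and give it the value $0$.
\item[(C3)] If $s\le r$: run $\pr{Full}(X_s)$, and on completion enter stage $s+1$.
\item[(C4)] If $s=r+1$: run $\pr{Count}$, and on completion enter stage $r+2$.
\item[(C5)] For some $j\le\min(s-1,r)$: run $\pr{Over}(X_j)$, and on completion
enter stage $1$.
\end{itemize}
A procedure return blocks if it points to code that is unavailable at the current
stage. A \emph{new} controller is one at home in stage $1$.

A controller outputs $1$ exactly in stage $r+2$. Table and exit states output $0$.
Every other agent carries an extra bit, which is its output. This bit is $0$ when
created and is changed only by (R5) below. The protocol consists of the table rules
and the following ones.
\begin{itemize}
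\item[(R1)] Two single agents of weights $w,w'$ become a new controller and a
double, clean agent with weight $w+w'$ and credit $0$.
\item[(R2)] Two data agents of weights $w>0>w'$ get weights $w-1,w'+1$ and credit
$0$, and become dirty.
\item[(R3)] A controller cleans a dirty agent and becomes new.
\item[(R4)] Two controllers become a new controller and a cell of the reserve.
\item[(R5)] A controller copies its output into the bit of another agent.
\item[(R6)] A controller makes one move of its control graph. If the move needs no
partner, it uses any data agent and leaves it unchanged.
\end{itemize}

\begin{lemma}
For large $k$, this protocol computes $\psi_k$.
\end{lemma}

\begin{proof}
Consider a finite execution on an input $x$ with $n\ge2$ agents. The total weight
is always $z=\sum a_\sigma x_\sigma$. We extend the execution to a stable
configuration with the right output.

\emph{Reaching a single controller.} Rules (R1)--(R4) fire only finitely often.
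Indeed, (R1) uses up single agents, (R2) decreases the sum of the absolute weights,
and (R3), (R4) use up dirty flags and controllers. Extend the execution until none
of the four is enabled. No other rule can enable them again. There are now one
controller and $\lfloor n/2\rfloor-1$ cells. No two weights have opposite signs, so
the positive weights add up to at least $k$ if and only if $z\ge k$.

The last of these four rules to fire was not (R2), since (R3) would still be
enabled. So just after it fired, the controller was unique and new. We consider the
execution from that moment on.

\emph{An invariant.} In stage $s$, call the pools $X_j$ with $j\le\min(s-1,r)$
\emph{closed}. Call a configuration \emph{proper} if all closed pools are exact
and, in case $s=r+2$, also $z\ge k$. We claim that at all times either the
configuration is proper, or some closed pool is inexact and the first such pool is
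oversize.

This is trivial in stage $1$. Within a stage, closed pools keep their sizes. When
the stage increases, the second alternative persists if it held. Otherwise the
configuration was proper, and the controller has just made a complete run of
$\pr{Full}(X_s)$ or of $\pr{Count}$ with all closed pools exact. In the first case
$X_s$ is exact or oversize by $(\star)$. In the second case $z\ge k$. This proves
the claim.

\emph{Reaching a final stage.} Send the controller home. If the configuration is
not proper, apply (C5) to the first inexact pool. By the claim and $(\star)$, this
can complete, and it gives a proper configuration.

Now, as long as $s\le r$ and $X_s,\dots,X_{r+1}$ together have at least $\nu(X_s)$
cells, make $X_s$ exact by (C1) and (C2), and apply (C3). In stage $r+1$, apply (C4)
if $z\ge k$. We end in a proper configuration of one of three kinds:
\begin{itemize}
\item $s\le r$, and $X_s,\dots,X_{r+1}$ together have fewer than $\nu(X_s)$ cells;
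\item $s=r+1$ and $z<k$;
\item $s=r+2$ and $z\ge k$.
\end{itemize}
In each case none of (C3)--(C5) can ever complete, so the stage is final. In the
first case $\lfloor n/2\rfloor-1<\sum_j\nu(X_j)=O(\sqrt k)$, so $z\le an<k$ for
large $k$. Thus the controller has the right output in all three cases.

\emph{Spreading the output.} Empty the table and exit states by (C1), and then set
all bits by (R5). If the output is $0$, no agent can ever output $1$ again. If it is
$1$, no cell can enter the table again, because only $\pr{Count}$ contains
$\pr{open}$. In both cases the configuration is stable.
\end{proof}

It remains to count states. The set $U$ of states outside $V$ has
$(\log\log k)^{O(1)}$ elements, since this bounds the numbers of stages, places,
pools and values outside $V$. With the table of Section \ref{sec:table2}, the
protocol therefore has $(2+o(1))(\log_2k)^{1/4}$ states.

With the table of Section \ref{sec:table}, Proposition \ref{prop:compile} applies.
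The table rules have the form \eqref{eq:nf}. The only rules between $U$ and $V$ are
pushes. All agents are in $U$ until (R1) first fires, and from then on there are
always a controller and a data agent. We obtain a deterministic Pavlovian protocol
with at most
\[
|V|+9|U|^2=(1+o(1))\sqrt{\log_4k}
\]
states. This proves Proposition \ref{prop:upper}, and with it Theorem
\ref{th:main}.

\section{Modulo Counting}\label{sec:mod}

No table can compress a modulus in the same way. Theorem \ref{th:mod} consists of
the next two propositions, in which $x$ counts the symbol $\sigma$.

\begin{proposition}
If a protocol with $N$ states computes $[x\equiv b\bmod k]$, then $k\le8^{N/2}$.
\end{proposition}

\begin{proof}
Consider only inputs consisting of $\sigma$, and delete the states that never occur
on them. View configurations as vectors, with unit vectors $e_q$, and write
$e=e_{\iota(\sigma)}$. A rule $t$ adds a vector $v_t$ of Euclidean norm at most
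$\sqrt8$. Let $H=8^{N/2}$.

By placing executions side by side and adding input agents, we get a reachable
configuration $S$ with at least $2NH$ agents in each state and with size congruent
to $b$ modulo $k$. Choose a $1$-stable $C_0$ reachable from $S$, and inductively a
$1$-stable $C_{i+1}$ reachable from $C_i+ke$. Take a subsequence $i_0<i_1<\cdots$
along which each coordinate is constant or strictly increasing. Let $J$ be the set
of increasing coordinates. For any $D\in\N^J$, the configuration $C_{i_0}+D$ is
contained in some $C_i$, and so it is $1$-stable.

The vector $C_{i_1}-C_{i_0}\in\N^J$ is the sum of $(i_1-i_0)ke$ and of some vectors
$v_t$. Hence $e$ lies in the cone generated by the $-v_t$ and the $e_q$ with
$q\in J$. By Carath\'eodory's theorem, it lies in the cone of at most $N$ linearly
independent generators. Apply Cramer's rule to a nonsingular maximal square
submatrix of these generators. By Hadamard's inequality, all determinants involved
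have absolute value at most $H$. We obtain
\[
je+\sum_t y_tv_t=D\in\N^J
\]
with integers $1\le j\le H$ and $y_t\ge0$ such that $\sum_t y_t\le NH$.

Start from $S+(i_0k+j)e$ and fire each rule $t$ exactly $y_t$ times, which is
possible by the choice of $S$. This gives $S+i_0ke+D$, which can reach the
$1$-stable configuration $C_{i_0}+D$. So the input of size $|S|+i_0k+j$ is
accepted. Thus $k$ divides $j$, and $k\le H$.
\end{proof}

\begin{proposition}\label{prop:modup}
A deterministic Pavlovian protocol with $O(\log k)$ states computes
$[x\equiv b\bmod k]$.
\end{proposition}

The proof, given in Appendix \ref{app:mod}, arranges the usual binary weights so
that the total number of successors is $O(\log k)$.

\section{Conclusion}

The threshold games of \cite{BCCKR} can be shrunk from $4k$ to
$(1+o(1))\sqrt{\log_4k}$ strategies. With unique best responses, this is optimal
for almost all $k$. The games for $[x\equiv b\bmod k]$ can be shrunk to
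$\Theta(\log k)$ strategies and no further. The threshold lower bounds cannot hold
for every $k$, by \cite{Cz} and Theorem \ref{th:price}.

Three questions remain. When ties between best responses are allowed, we have the
order $\sqrt{\log k}$ but not the constant: the base of the logarithm lies between
$4$ and $9$. The quadratic lower bound of Theorem \ref{th:price} starts from a
nondeterministic protocol, and we do not know the optimal cost of turning a
deterministic protocol into a game. Finally, our threshold protocols rely on long
sequences of correct guesses, and we have not tried to make them fast.

\begin{thebibliography}{99}
\bibitem{AADFP} D. Angluin, J. Aspnes, Z. Diamadi, M. Fischer, R. Peralta.
Computation in networks of passively mobile finite-state sensors.
\emph{Distributed Computing} 18, 2006.
\bibitem{AAER} D. Angluin, J. Aspnes, D. Eisenstat, E. Ruppert. The computational
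power of population protocols. \emph{Distributed Computing} 20, 2007.
\bibitem{Bank} G. Bankhamer et al. State lower bounds for population protocols.
arXiv:2612.31162, 2026.
\bibitem{BEJ} M. Blondin, J. Esparza, S. Jaax. Large flocks of small birds: on the
minimal size of population protocols. STACS 2018. arXiv:1801.00742.
\bibitem{BCCKR} O. Bournez, J. Chalopin, J. Cohen, X. Koegler, M. Rabie. Asymetric
Pavlovian populations. arXiv:1109.4433, 2011.
\bibitem{Cha} G. Chaitin. On the length of programs for computing finite binary
sequences. \emph{J. ACM} 13, 1966.
\bibitem{Cz} P. Czerner. Breaking through the $\Omega(n)$-space barrier: population
protocols decide double-exponential thresholds. DISC 2024. arXiv:2204.02115.
\bibitem{CEL} P. Czerner, J. Esparza, J. Leroux. Lower bounds on the state
complexity of population protocols. \emph{Distributed Computing}, 2023.
arXiv:2102.11619.
\bibitem{CGHE} P. Czerner, R. Guttenberg, M. Helfrich, J. Esparza. Fast and
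succinct population protocols for Presburger arithmetic. arXiv:2202.11601, 2022.
\bibitem{Parity} \emph{Efficient stable population protocols for parity and
beyond.} arXiv:2512.20163, 2025.
\bibitem{Imm} N. Immerman. Nondeterministic space is closed under complementation.
\emph{SIAM J. Comput.} 17, 1988.
\bibitem{KR} D. Kleitman, B. Rothschild. The number of finite topologies.
\emph{Proc. Amer. Math. Soc.} 25, 1970.
\bibitem{Koz} A. Kozachinskiy. New bounds for the flock-of-birds problem.
arXiv:2110.12452, 2021.
\bibitem{Lipton} R. Lipton. The reachability problem requires exponential space.
Technical report, Yale University, 1976.
\bibitem{Sze} R. Szelepcs\'enyi. The method of forced enumeration for
nondeterministic automata. \emph{Acta Informatica} 26, 1988.
\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:modup}}\label{app:mod}

Choose $m$ with $k<2^m\le2k$, and let $\theta=2^m\bmod k$. The possible weights are
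$0$, the powers $2^i$ with $i<m$, and the numbers $\theta\bmod2^i$ with $i\le m$. A
positive weight is \emph{compound} if it is not a power of two. An agent of positive
weight is clean or dirty. An agent of weight $0$ is \emph{idle} or a
\emph{controller}. Agents with input $\sigma$ start dirty with weight $1$, and all
others start as new controllers. The rules are:
\begin{itemize}
\item[(M1)] $2^i,2^i\to2^{i+1},0$ for $i<m-1$, and $2^{m-1},2^{m-1}\to\theta,0$.
\item[(M2)] A compound weight $w$ with leading bit $2^i$ and an idle agent become
$w-2^i$ and $2^i$.
\item[(M3)] A controller that meets a compound weight becomes idle.
\item[(M4)] When a dirty agent meets an agent of weight $0$, the first becomes clean
and the second becomes a new controller.
\item[(M5)] Two controllers become a new controller and an idle agent.
\end{itemize}
In (M1) and (M2), results of positive weight are dirty, and results of weight $0$
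are new controllers.

The \emph{candidates} are those of $b$ and $b+k$ that are less than $2^m$. A
controller remembers a set of discarded candidates. When new, it is at home and
this set is empty. From home it picks a candidate $z$ that is not discarded, and
checks one by one that the powers of two in the binary expansion of $z$ are present.
It may give up before the end. At the end it enters the \emph{accepting state of
$z$}. Apart from (M3)--(M5), it leaves this state only on meeting a power of two
absent from $z$, and it then discards $z$ and goes home. Moves that need no partner
use any agent. A controller outputs $1$ exactly in accepting states. Other agents
output a bit that they copy from controllers.

Consider any finite execution on $n\ge2$ agents. The total weight is at most $n$,
and is congruent to $x$ modulo $k$. So if a compound weight is present, some agent
has weight $0$, and (M2) can be applied, after (M3) if needed. Rules (M1) and (M2)
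decrease lexicographically the triple formed by the total weight, the total number
of binary digits $1$ in the weights, and the number of agents of weight $0$. We can
therefore reach a configuration whose positive weights are distinct powers of two.
Their sum $y<2^m$ is a candidate if and only if $x\equiv b\bmod k$. Since
$2^n-1>n$, some agent has weight $0$.

Apply (M4) and (M5) as long as possible. After that, none of (M1)--(M5) is ever
enabled. At least one of them has fired, since one was enabled initially. The last
to fire was not (M1) or (M2), which leave a dirty agent or two controllers. Nor was
it (M3), which leaves a compound weight. So it left a unique new controller, which
has since seen only the final weights.

This controller never discards $y$. If it can reach the accepting state of a
candidate $z\ne y$, then the bits of $z$ form a proper subset of those of $y$, so it
can discard $z$. Hence, if $y$ is a candidate, the controller can reach the
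accepting state of $y$, which it never leaves. If not, it can discard every
candidate whose accepting state is reachable, and then it outputs $0$ forever.
Copying its output to all agents gives a stable configuration with the right output.

There are $O(m)$ states. The two idle states have $O(m)$ successors, and every other
state has $O(1)$. Proposition \ref{prop:compile} with $V=\emptyset$ gives a
deterministic Pavlovian protocol with $O(\log k)$ states. \hfill$\Box$

\end{document}
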